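\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\ddiv}{\operatorname{div}}
\newcommand{\Hdiv}{\boldsymbol{H}(\ddiv,\Omega)}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\trinorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\tPhi}{\widetilde\Phi}
\newcommand{\tV}{\widetilde V}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Two-sided a posteriori error bounds of prescribed effectivity for low rank tensor solutions of problems with finite-range reaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

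\begin{document}
\maketitle

\begin{abstract}
We derive guaranteed lower and upper bounds on the energy norm of the total error in Tensor Train (TT) approximate solutions of $-\Delta u+\kappa^2u=f$ in a $d$-dimensional box with zero boundary values. The conforming approximate solution and the data are piecewise polynomials in the TT format. If $\kappa^2$ is a sum of nonnegative terms, each depending on a bounded number of consecutive variables, then the ratio of the two bounds is at most $1+\varepsilon$ for any prescribed $\varepsilon$. A deterministic algorithm computes them in $\mathcal O(d\log d)$ operations of exact arithmetic. The hidden constant is polynomial in $1/\varepsilon$, the TT ranks, the polynomial degree, the inverse of the smallest mesh width, and the size of the terms of $\kappa^2$. For other low-rank coefficients the ratio acquires an explicit factor. We also show that the bound of Dolgov and Vejchodsk\'y, with the best flux from their Raviart--Thomas space, can exceed the error by a factor of at least $\sqrt{d/24}$. The results are theoretical, and the polynomial in the cost has a high degree.
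\end{abstract}

\section{Introduction}

We are interested in error control for the reaction-diffusion problem
\begin{equation}\label{eq:modpro}
-\Delta u+\kappa^2u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $\Omega\subset\mathbb R^d$ is a product of intervals and $d$ may be large. The coefficient $\kappa=\kappa(x)\ge0$ may vanish in one part of the domain and be very large in another. An approximation $u_h$ is given in the Tensor Train (TT) format \cite{Ose11}. We do not assume that it solves any discrete problem.

Dolgov and Vejchodsk\'y \cite[Theorem~2.1]{DV21} proved a guaranteed upper bound on the energy norm of $u-u_h$ in terms of an arbitrary flux and a shift of $\kappa$. They obtain the flux from a global Raviart--Thomas problem by an alternating solver. Their theorem gives no lower bound and no limit on the overestimation, and the cost of finding a good flux is known only from experiments. The observed cost grows like $d^4$ or $d^5$, and for the Henon--Heiles potential the index of effectivity rises to about ten.

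In this paper we enclose the error between two computable numbers,
\[
\eta^-\le\trinorm{u-u_h}\le\eta^+\le(1+\varepsilon)\,\eta^- ,
\]
see Theorem~\ref{th:main}. This holds for piecewise polynomial low-rank data whenever $\kappa^2$ has \emph{finite range}, that is, it is a sum of nonnegative terms each of which couples a bounded number of consecutive variables. All reaction coefficients tested in \cite{DV21} are of this kind. No shift and no complementary problem are needed. The algorithm is deterministic, and its cost in exact arithmetic is $d\log(2d)$ times a polynomial in the remaining parameters. These include $1/\varepsilon$ and the size of the terms of $\kappa^2$, so singularly perturbed problems with nonseparable coefficients are covered. For a general low-rank coefficient the theorem holds with an additional factor, which measures how well $\kappa^2$ is approximated from below by a function of finite range.

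Guaranteed bounds based on fluxes originate in \cite{PS47}; see \cite{Rep08} for two-sided versions. For \eqref{eq:modpro}, estimators whose efficiency is robust in $\kappa$ are given in \cite{Ver98,AV14,AV19,SV20}. They work element by element and treat $d$ as fixed. In high dimensions, exponential sums give accurate low-rank inverses of sums of univariate operators \cite{Gra04,DDGS16}. This technique applies when $\kappa^2$ is a sum of univariate functions. Otherwise it gives a preconditioner whose quality depends on the size of the coupling terms. The adaptive solver of Bachmayr and Dahmen \cite{BD16} controls the energy error through the residual, up to the condition number of a rescaled wavelet representation. Its complexity is proved to be subexponential in $d$ under approximability assumptions. For nearest-neighbour operators, rank estimates independent of $d$ follow from polynomial approximation of the inverse \cite{KU16,GMSU26}, with rates that depend on the condition number. We know of no earlier deterministic enclosure of prescribed effectivity whose cost is polynomial both in $d$ and in the size of a nonseparable reaction coefficient.

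The main step is to write the energy of the residual as a sum over paths, as in the Feynman--Kac formula, and to contract this sum one coordinate after another, using TT decompositions in the \emph{time} direction. This order of contraction is known in many-body physics \cite{BXG96,BHVC09}; see \cite{GCTD26} for a recent variant. Sums with nonnegative weights can also be estimated by random sampling \cite{JCSH24}, but the result then holds only with high probability. Our contribution at this step is a proof that deterministic TT rounding succeeds with polynomial ranks. It combines Maurey's sampling argument \cite{Pis81} with the quasi-optimality of the TT-SVD \cite{Ose11}.

Section~\ref{se:aee} defines the bounds and states the main theorem. Section~\ref{se:flux} gives an explicit flux. Section~\ref{se:tensor} evaluates the energy of the remaining residual and completes the proof. Section~\ref{se:ex} contains two examples, the first of which shows that the estimator of \cite{DV21} with its Raviart--Thomas fluxes is not efficient uniformly in $d$. Section~\ref{se:concl} lists what remains open.

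\section{Guaranteed two-sided a posteriori error bound}
\label{se:aee}

After a dilation we may assume that all sides of $\Omega$ have length at most one. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for $L^2$ inner products and norms, and $\norm{\cdot}$ also for the induced operator norm. For $\kappa\in L^\infty(\Omega)$ and $f\in L^2(\Omega)$, the weak solution $u\in H^1_0(\Omega)$ satisfies
\begin{equation}\label{eq:weak}
\mathcal B(u,v):=(\nabla u,\nabla v)+(\kappa^2u,v)=(f,v)\quad\forall v\in H^1_0(\Omega).
\end{equation}
The energy norm is $\trinorm{v}=\mathcal B(v,v)^{1/2}$, and $\cE=\trinorm{u-u_h}$ is the error. The Dirichlet Laplacian $H=-\Delta$ is the sum of the univariate operators $H_k=-\partial_k^2$. Its smallest eigenvalue is $\lambda\ge\pi^2d$. We set $\norm{g}_{-1}^2=(g,H^{-1}g)$.

Let $V$ be a measurable function and $\gamma\ge1$ a number such that
\begin{equation}\label{eq:gamma}
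0\le V\le\kappa^2,\qquad \trinorm{v}^2\le\gamma^2\bigl(\norm{\nabla v}^2+(Vv,v)\bigr)\quad\forall v\in H^1_0(\Omega).
\end{equation}
The case of main interest is $V=\kappa^2$ and $\gamma=1$. For a flux $\btau\in\Hdiv$ we define the \emph{residual} and the \emph{residual energy} by
\[
\rho=f-\kappa^2u_h+\ddiv\btau,\qquad \Phi=(\rho,A^{-1}\rho),\qquad\text{where }A=H+V .
\]
Section~\ref{se:tensor} provides computable numbers $\tPhi$ with
\begin{equation}\label{eq:tPhi}
|\tPhi-\Phi|\le\alpha\Phi+\delta\norm{\rho}^2
\end{equation}
for prescribed tolerances $\alpha$ and $\delta$. Given such a number, we put
\[
\Phi^+=\frac{\tPhi+\delta\norm{\rho}^2}{1-\alpha},\qquad
\Phi^-=\frac{\max\{\tPhi-\delta\norm{\rho}^2,0\}}{1+\alpha},\qquad
\zeta=\norm{\btau-\nabla u_h},
\]
and define the \emph{error bounds}
\begin{equation}\label{eq:eta}
\eta^+=\sqrt{\Phi^+}+\zeta,\qquad \eta^-=\gamma^{-1}\sqrt{\Phi^-}-\zeta .
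\end{equation}
Their validity follows from the usual error identity and needs no tensor structure.

\begin{lemma}\label{le:guar}
Let $u_h\in H^1_0(\Omega)$ and $\btau\in\Hdiv$. If \eqref{eq:gamma} and \eqref{eq:tPhi} hold with $0\le\alpha\le1/2$ and $\delta\ge0$, then $\eta^-\le\cE\le\eta^+$ and
\begin{equation}\label{eq:gap}
\gamma^{-1}\eta^+-\eta^-\le2\zeta+\sqrt{6\alpha}\,(\cE+\zeta)+\sqrt{6\delta}\,\norm{\rho}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:weak} and integration by parts,
$\mathcal B(u-u_h,v)=(\rho,v)+(\btau-\nabla u_h,\nabla v)$ for all $v\in H^1_0(\Omega)$.
Hence $\cE$ differs from $\sup_v(\rho,v)/\trinorm{v}$ by at most $\zeta$. By \eqref{eq:gamma}, this supremum lies between $\gamma^{-1}\sqrt\Phi$ and $\sqrt\Phi$. Thus
\[
\gamma^{-1}\sqrt\Phi-\zeta\le\cE\le\sqrt\Phi+\zeta .
\]
Inequality \eqref{eq:tPhi} gives
\[
(1-2\alpha)\Phi-2\delta\norm{\rho}^2\le\Phi^-\le\Phi\le\Phi^+\le(1+4\alpha)\Phi+4\delta\norm{\rho}^2 .
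\]
This proves the enclosure. It also shows that $\sqrt{\Phi^+}-\sqrt{\Phi^-}\le\sqrt{6\alpha\Phi}+\sqrt{6\delta}\norm{\rho}$, and \eqref{eq:gap} follows from $\sqrt\Phi\le\gamma(\cE+\zeta)$.
\end{proof}

The difficulty is to make the right-hand side of \eqref{eq:gap} small relative to $\cE$ at a moderate cost. Consider a Cartesian mesh with nodes $z_k(0)<\dots<z_k(n_k)$ in the $k$-th direction. Let $h$ be the smallest distance between consecutive nodes, so that $n_k\le1/h$. A function is in the \emph{TT format of rank $r$} if it is given as a product $G_1(x_1)\cdots G_d(x_d)$ of matrix-valued \emph{TT blocks} with at most $r$ rows and columns. We make two assumptions, with integers $p,q,r\ge1$ and a known number $\Lambda\ge1$.
\begin{itemize}
\item[(A1)] The functions $u_h\in H^1_0(\Omega)$, $f$, and $\kappa^2$ are given in the TT format of rank $r$. Their blocks are piecewise polynomials of degree at most $p$ on the mesh, and $\kappa^2\le d\Lambda$.
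\item[(A2)] The function $V$ in \eqref{eq:gamma} is given as $V=V_1+\dots+V_d$, where $0\le V_k\le\Lambda$ and $V_k$ depends only on the variables $x_l$ with $k\le l\le k+q$. Each $V_k$ is a piecewise polynomial on the mesh, of degree at most $p$ in each variable.
\end{itemize}
The functions $f$, $\kappa^2$, and $V_k$ may be discontinuous. Since $\kappa^2\le\lambda\Lambda/\pi^2$, the value $\gamma^2=1+\Lambda/\pi^2$ is always admissible in \eqref{eq:gamma}. We therefore assume that $\gamma$ is known and $\gamma^2\le1+\Lambda$.

An \emph{operation} is an arithmetic operation, a comparison, or an evaluation of the square root or the exponential, performed exactly on real numbers. QR and singular value decompositions are regarded as exact and counted with their usual cubic cost.

\begin{theorem}\label{th:main}
Assume \eqref{eq:gamma}, (A1), and (A2), and let $0<\varepsilon\le1$. A deterministic algorithm computes bounds of the form \eqref{eq:eta} such that
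\begin{equation}\label{eq:main}
\eta^-\le\trinorm{u-u_h}\le\eta^+\le(1+\varepsilon)\,\gamma\,\eta^- .
\end{equation}
It uses at most
\begin{equation}\label{eq:cost}
C\,d\log(2d)\Bigl(\frac{r\,p\,\Lambda}{h\,\varepsilon}\Bigr)^{C}
\end{equation}
operations, where $C$ depends only on $q$. In particular, if $\kappa^2$ itself has the form (A2), then \eqref{eq:main} holds with $\gamma=1$.
\end{theorem}

The proof is completed in Subsection~\ref{se:eval}. The accuracy in \eqref{eq:main} is relative, and the cost does not depend on how small the error is. If $\kappa^2$ satisfies only (A1), then the choice $V=0$ gives an index of effectivity of at most $(1+\varepsilon)(1+\Lambda/\pi^2)^{1/2}$.

For comparison, the bound of \cite[Theorem~2.1]{DV21} is
\begin{equation}\label{eq:DV}
\cE\le E(\btau,\kappa_0):=\Bigl(\sum_K(\eta_K+\operatorname{osc}_K)^2\Bigr)^{1/2}
+\kappa_0\lambda^{-1/2}\norm{(\kappa+\kappa_0)^{-1}\hat\rho}.
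\end{equation}
Here $\kappa_0>0$ is the shift, $K$ runs over the elements, $\operatorname{osc}_K\ge0$ is an oscillation term, and $\eta_K^2=\norm{\btau-\nabla u_h}_K^2+\norm{(\kappa+\kappa_0)^{-1}\hat\rho}_K^2$. The function $\hat\rho$ is $\rho$ with $f-\kappa^2u_h$ replaced by its elementwise multilinear $L^2$ projection. Since \eqref{eq:DV} measures the residual in a weighted $L^2$ norm, the flux has to make it small in that norm. In \eqref{eq:eta} the residual may be large in $L^2(\Omega)$, and this permits a much simpler flux.

\section{Explicit flux reconstruction}
\label{se:flux}

We remove the jumps of $\nabla u_h$ inside thin layers. Layered fluxes were used for singularly perturbed problems in \cite{AV14}, and the test functions below are a tensor version of the squeezed bubbles of \cite{Ver98}. We let their widths depend on $d$, which avoids constants exponential in $d$.

Let $R=f-\kappa^2u_h+\Delta_hu_h$, where $\Delta_h$ is the elementwise Laplacian. For $0<i<n_k$, let $J_{k,i}$ be the jump of $\partial_ku_h$ across the hyperplane $x_k=z_k(i)$, taken as the right limit minus the left limit. It is a function of the other $d-1$ variables. Put $S_k^2=\sum_i\norm{J_{k,i}}^2$ and $S^2=\sum_kS_k^2$. For $0<w\le h$, let $\mathbf 1_{k,i}$ be the indicator function of $(z_k(i),z_k(i)+w)$ and define
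\begin{equation}\label{eq:flux}
\tau_k=\partial_ku_h-\sum_{i=1}^{n_k-1}J_{k,i}\Bigl(1-\frac{x_k-z_k(i)}{w}\Bigr)\mathbf 1_{k,i}(x_k),\qquad k=1,\dots,d.
\end{equation}
The component $\tau_k$ is continuous in $x_k$, so $\btau\in\Hdiv$. Direct computation gives $\rho=R+w^{-1}\sum_{k,i}J_{k,i}\mathbf 1_{k,i}$ and
\begin{equation}\label{eq:fluxnorms}
\zeta^2=wS^2/3,\qquad \norm{\rho}\le\norm{R}+\sqrt{d/w}\;S .
\end{equation}

\begin{lemma}\label{le:flux}
Assume (A1), let $0<\theta\le1$, and set
\[
s=\frac{h}{4d(2p+1)^2},\qquad \Theta^2=4ds^{-2}+d\Lambda,\qquad w=\theta^2/\Theta^2 .
\]
Then the flux \eqref{eq:flux} satisfies $\zeta\le\theta\cE$ and $\norm{\rho}\le3\sqrt d\,\Theta^2\theta^{-1}\cE$.
\end{lemma}

\begin{proof}
Note that $w\le s^2\le h$. Let $g$ be a polynomial of degree at most $2p$ on an interval of length at least $h$. Its Legendre expansion and the Cauchy--Schwarz inequality give the inverse inequalities
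\[
\norm{g}_\infty^2\le(2p+1)^2h^{-1}\norm{g}^2,\qquad \norm{g'}\le(2p+1)^2h^{-1}\norm{g}.
\]
Let $b_k(x_k)=\min\{1,\ s^{-1}\min_{0\le i\le n_k}|x_k-z_k(i)|\}$. On every mesh interval we obtain $\int(1-b_k)g^2\le s\norm{g}_\infty^2\le\norm{g}^2/(4d)$ and $\norm{(b_kg)'}\le2\norm{g}/s$.

Now let $g$ be a piecewise polynomial in some of the variables, of degree at most $2p$ in each, and let $b$ be the product of the $b_k$ over these variables. Since $1-b\le\sum_k(1-b_k)$, we have
\begin{equation}\label{eq:bubble}
(bg,g)\ge\tfrac12\norm{g}^2,\qquad \norm{\partial_k(bg)}\le2s^{-1}\norm{g}.
\end{equation}
Elementwise integration by parts yields
\begin{equation}\label{eq:resid}
\mathcal B(u-u_h,v)=(R,v)+\sum_{k,i}\bigl(J_{k,i},v|_{x_k=z_k(i)}\bigr)\quad\forall v\in H^1_0(\Omega).
\end{equation}
The function $v=b_1\cdots b_dR$ vanishes on all mesh hyperplanes, and $\trinorm{v}\le\Theta\norm{R}$ by \eqref{eq:bubble}. Inserting it in \eqref{eq:resid}, we find $\norm{R}\le2\Theta\cE$.

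Next fix $k$ and take
\[
v=\sum_{i=1}^{n_k-1}\max\Bigl\{0,1-\frac{|x_k-z_k(i)|}{s}\Bigr\}\,J_{k,i}\prod_{l\ne k}b_l\ \in H^1_0(\Omega).
\]
The summands have disjoint supports and vanish on the mesh hyperplanes of all directions $l\ne k$. We have $\norm{v}^2\le sS_k^2$ and, by \eqref{eq:bubble}, $\trinorm{v}^2\le s\Theta^2S_k^2$. Hence \eqref{eq:bubble} and \eqref{eq:resid} give
\[
\tfrac12S_k^2\le\cE\trinorm{v}+\norm{R}\norm{v}\le3\Theta\sqrt s\,S_k\,\cE .
\]
Consequently $S\le6\Theta\sqrt{ds}\,\cE\le\Theta\cE$, because $ds\le1/36$. Both assertions now follow from \eqref{eq:fluxnorms}.
\end{proof}

The function $\ddiv\btau$ arises from $u_h$ by a sum of $d$ operators, the $k$-th of which acts on $x_k$ only. Such a sum has TT rank two \cite{KK12}. Thus $\rho$ is available exactly in the TT format of rank
$\bar r=r^2+3r$,
and its blocks are piecewise polynomials of degree at most $2p$ with at most $2/h$ pieces. The numbers $\norm{\rho}$ and $S_1,\dots,S_d$ are obtained from the partial Gram matrices of the blocks of $\rho$ and $u_h$, accumulated once from the left and once from the right. All this costs $d$ times a polynomial in $r$, $p$, and $1/h$.

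\section{Low-rank tensor evaluation of the residual energy}
\label{se:tensor}

We give two ways to achieve \eqref{eq:tPhi}. The first one, in Subsections~\ref{se:grid} and~\ref{se:time}, works in every dimension at polynomial cost. The second one, in Subsections~\ref{se:split} and~\ref{se:quad}, requires a large dimension and has cost linear in $d$. Throughout, (A1) and (A2) hold and $\rho$ is the residual of the flux \eqref{eq:flux}. All polynomials in the cost estimates may depend on $q$.

\subsection{Auxiliary grid and expansion of the inverse operator}
\label{se:grid}

Divide every side of $\Omega$ into $N$ equal parts, and let $\Pi$ be the $L^2$-orthogonal projector onto the functions that are constant on the resulting cells. The first positive Neumann eigenvalue of a cell is at least $\pi^2N^2$. Hence, in every dimension,
\begin{equation}\label{eq:poinc}
\norm{v-\Pi v}\le(\pi N)^{-1}\norm{\nabla v}\quad\forall v\in H^1(\Omega).
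\end{equation}
Let $\overline V=\Pi V$. For a time step $\sigma>0$ define
\[
Q=(I+\sigma H_1)^{-1}\otimes\dots\otimes(I+\sigma H_d)^{-1},\qquad P=\Pi Q\Pi,\qquad D=e^{-\sigma\overline V},
\]
where functions are identified with multiplication operators.

\begin{lemma}\label{le:exp}
Let $\Gamma=d\Lambda$, $0<\sigma\le1/2$, $N\ge\sigma^{-5/2}$, and $T\ge\sigma^{-2}$. Then
\[
\Bigl\|A^{-1}-\sigma\sum_{m=0}^{T-1}(PD)^mP\Bigr\|\le2\sigma(1+\Gamma)^2 .
\]
\end{lemma}

\begin{proof}
The products of sines form an eigenbasis of both $H$ and $Q$. If the eigenvalue of $H$ is $\mu$, then that of $Q$ lies between $e^{-\sigma\mu}$ and $(1+\sigma\mu)^{-1}$. Therefore $\norm{P}\le\norm{Q}\le(1+\sigma\lambda)^{-1}$ and $\norm{\nabla Qv}\le\norm{v}/(2\sqrt\sigma)$. With \eqref{eq:poinc} this gives
$\norm{Q-P}\le2\norm{(I-\Pi)Q}\le\sigma^2/\pi$.

Put $F_0=\sigma Q(I-Q)^{-1}$ and $F=\sigma P(I-P)^{-1}$. The inequality $(e^x-1)^{-1}\ge x^{-1}-1/2$ for $x>0$ shows that $\norm{H^{-1}-F_0}\le\sigma/2$. Further,
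$F-F_0=\sigma(I-P)^{-1}(P-Q)(I-Q)^{-1}$,
and both inverses have norm at most $1+(\sigma\lambda)^{-1}\le1/\sigma$. Thus
\[
\norm{H^{-1}-F}\le\sigma/2+\sigma/\pi\le\sigma .
\]

Let $B=\sigma\sum_{m\ge0}(PD)^mP$ and $\tV=(I-D)/\sigma$. Then $\norm{B}\le1/\lambda\le1$, $0\le\tV\le\Gamma$, and $|\overline V-\tV|\le\sigma\Gamma^2/2$. The identity $(I-PD)B=\sigma P$ can be written as $B=F(I-\tV B)$. Together with $A^{-1}=(I-A^{-1}V)H^{-1}$, it gives
\begin{equation}\label{eq:resolv}
A^{-1}-B=(I-A^{-1}V)(H^{-1}-F)(I-\tV B)-A^{-1}(V-\tV)B .
\end{equation}
The first term has norm at most $\sigma(1+\Gamma)^2$. The range of $B$ consists of piecewise constant functions, so $\Pi(V-\overline V)B=0$. Since $\norm{\nabla A^{-1}g}\le\norm{g}$, inequality \eqref{eq:poinc} gives $\norm{A^{-1}(I-\Pi)}=\norm{(I-\Pi)A^{-1}}\le\sigma$. Hence the second term in \eqref{eq:resolv} has norm at most $\sigma\Gamma+\sigma\Gamma^2/2$. Finally, the terms of $B$ with $m\ge T$ contribute at most $(1+\sigma\lambda)^{-T}\le(\sigma T)^{-1}\le\sigma$. The sum of these bounds does not exceed $2\sigma(1+\Gamma)^2$.
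\end{proof}

We express $P$ and $D$ in the orthonormal basis of scaled cell indicators and merge every $q$ consecutive directions into one \emph{site}; the last site may be smaller. This gives $\nu\le d$ sites with index sets $X_k$ of cardinality at most $n=N^q$. Let $X_{\nu+1}$ consist of a single point. The two matrices have the following structure.
\begin{itemize}
\item[(P)] $P=P_1\otimes\dots\otimes P_\nu$, where each $P_k$ is symmetric, has positive entries, and satisfies $\norm{P_k}\le1$.
\item[(D)] $D$ is diagonal with entries $\prod_{k=1}^\nu D_k(i_k,i_{k+1})$, where $D_k:X_k\times X_{k+1}\to[0,1]$.
\end{itemize}
Property (P) holds because the Green function of $I+\sigma H_k$ is positive. Property (D) holds because each term of $V$ is nonnegative and involves at most two adjacent sites.

\subsection{TT decomposition in the time direction}
\label{se:time}

Repeated multiplication by $D$ may increase TT ranks exponentially in the number of factors. The next lemma avoids forming these products. Here $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor.

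\begin{lemma}\label{le:sweep}
Let $P$ and $D$ satisfy (P) and (D), and let $g$ be a tensor on $X_1\times\dots\times X_\nu$ in the TT format of rank $\bar r$. For $m\ge1$ and $0<\xi\le1$, the number $g^\top(DP)^{m-1}Dg$ can be computed deterministically with an error of at most $\xi|g|^2$. The number of operations is polynomial in $\nu$, $n$, $m$, $\bar r$, and $1/\xi$.
\end{lemma}

The proof uses two facts from \cite[Corollary~2.4 and Section~3]{Ose11}. First, a TT tensor of unit norm can be brought by QR decompositions to a form whose blocks satisfy
\begin{equation}\label{eq:orth}
\sum_{i\in X_k}G_k(i)^\top G_k(i)=I,\qquad k=1,\dots,\nu .
\end{equation}
Second, \emph{TT rounding} of a tensor of order $m+1$ to a prescribed rank has a Frobenius error of at most $\sqrt m$ times the error of the best approximation of that rank. The cost of both procedures is polynomial in the order, the mode sizes, and the input rank.

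\begin{proof}
We may assume $|g|=1$ and \eqref{eq:orth}. In particular, $\norm{G_k(i)}\le1$.

\emph{Sum over paths.} For paths $\omega\in X_k^m$ and $\omega'\in X_{k+1}^m$ put
\[
\mu_k(\omega)=\prod_{t=1}^{m-1}P_k(\omega_t,\omega_{t+1})>0,\qquad
\chi_k(\omega,\omega')=\prod_{t=1}^{m}D_k(\omega_t,\omega'_t)\in[0,1].
\]
We have $\sum_\omega\mu_k(\omega)=\mathbf 1^\top P_k^{m-1}\mathbf 1\le n$. For a matrix-valued function $Y$ on $X_k^m$ define
\[
(\cL_kY)(\omega')=\sum_{\omega\in X_k^m}\mu_k(\omega)\,\chi_k(\omega,\omega')\,G_k(\omega_1)^\top Y(\omega)\,G_k(\omega_m).
\]
We expand all matrix products, use
$g(i)g(i')=G_\nu(i_\nu)^\top\cdots G_1(i_1)^\top G_1(i'_1)\cdots G_\nu(i'_\nu)$,
and collect the $m$ indices belonging to each site into a path. The result is
\begin{equation}\label{eq:paths}
g^\top(DP)^{m-1}Dg=\cL_\nu\cdots\cL_1 1 .
\end{equation}
Algorithm~\ref{alg:sweep} evaluates the right-hand side with rounding after each step. A matrix-valued function of a path is regarded as a tensor of order $m+1$, whose last index enumerates the matrix entries. Only the weighted tensors $\sqrt{\mu_k}\,Y_k$ are stored.

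\begin{algorithm}[htb]
\caption{Sweep over the sites with rounding in the time direction}
\label{alg:sweep}
\begin{algorithmic}[1]
\Require Matrices $P_k$ and $D_k$, blocks $G_k$ satisfying \eqref{eq:orth}, an integer $m$, a tolerance $\xi$.
\State Set $M=\lceil9\,m\,n^4\,\bar r\,\nu^2\xi^{-2}\rceil$ and $Y_1=Z_1=1$.
\For{$k=1,\dots,\nu-1$}
\State Form $\sqrt{\mu_{k+1}}\,Z_{k+1}$ exactly in the TT format, where $Z_{k+1}=\cL_kY_k$.
\State Round this tensor to TT rank $nM$ and call the result $\sqrt{\mu_{k+1}}\,Y_{k+1}$.
\EndFor
\State Return the number $Z_{\nu+1}=\cL_\nu Y_\nu$.
\end{algorithmic}
\end{algorithm}

\emph{Cost.} The tensor $\sqrt{\mu_k}$ is a product of functions of consecutive indices, so it has an explicit TT format of rank $n$. Line~3 starts from $\sqrt{\mu_k}\,Y_k$, of rank at most $nM$, and consists of four steps:
\begin{enumerate}
\item Entrywise multiplication by $\sqrt{\mu_k}$ increases the rank by a factor of at most $n$.
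\item Multiplication by $G_k(\omega_1)^\top$ and $G_k(\omega_m)$ is a sum of at most $n^2$ Kronecker product operators, one for each value of $(\omega_1,\omega_m)$.
\item Summation against $\chi_k$ applies $D_k^\top$ to each of the first $m$ indices and does not increase the rank.
\item Entrywise multiplication by $\sqrt{\mu_{k+1}}$ gives another factor of at most $n$.
\end{enumerate}
The final number is obtained by the first three steps. All ranks are at most $n^5M$ and all mode sizes are at most $\max\{n,\bar r^2\}$, so the cost is polynomial.

\emph{Stability.} Let $\norm{Y}_\infty=\max_\omega\norm{Y(\omega)}$ and $\norm{Y}_k^2=\sum_\omega\mu_k(\omega)|Y(\omega)|^2$. Thus $\norm{Y}_k$ is the Frobenius norm of the tensor $\sqrt{\mu_k}\,Y$. We claim that
\begin{equation}\label{eq:stab}
\norm{\cL_kY}_\infty\le\norm{Y}_\infty,\qquad \norm{\cL_kY}_\infty\le\sqrt n\,\norm{Y}_k .
\end{equation}
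For unit vectors $a$ and $b$, define $\hat a(i)=|G_k(i)a|$ and $\hat b(i)=|G_k(i)b|$. These are unit vectors by \eqref{eq:orth}. Therefore
\[
|a^\top(\cL_kY)(\omega')\,b|\le\norm{Y}_\infty\sum_\omega\mu_k(\omega)\hat a(\omega_1)\hat b(\omega_m)
=\norm{Y}_\infty\,\hat a^\top P_k^{m-1}\hat b\le\norm{Y}_\infty .
\]
The second inequality in \eqref{eq:stab} follows from $\sum_\omega\mu_k(\omega)|Y(\omega)|\le\sqrt n\norm{Y}_k$. By telescoping and \eqref{eq:stab},
\begin{equation}\label{eq:tele}
\norm{Z_k-\cL_{k-1}\cdots\cL_11}_\infty
=\Bigl\|\sum_{j<k}\cL_{k-1}\cdots\cL_j(Y_j-Z_j)\Bigr\|_\infty
\le\sqrt n\sum_{j<k}\norm{Y_j-Z_j}_j .
\end{equation}

\emph{Rounding errors.} We prove by induction that
\begin{equation}\label{eq:round}
\norm{Y_j-Z_j}_j\le\frac{\xi}{\nu\sqrt n},\qquad j=1,\dots,\nu .
\end{equation}
This is trivial for $j=1$. Suppose that it holds for all $j\le k$, where $k<\nu$. Then \eqref{eq:stab} and \eqref{eq:tele} give $\norm{Z_k}_\infty\le2$, and so $\norm{Y_k}_k\le2\sqrt{n\bar r}+1\le3\sqrt{n\bar r}$. Put
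\[
U(\omega)=G_k(\omega_1)^\top Y_k(\omega)G_k(\omega_m),\qquad
c=\sum_\omega\mu_k(\omega)|U(\omega)|\le\sqrt n\,\norm{Y_k}_k\le3n\sqrt{\bar r}.
\]
If $c=0$, then $Z_{k+1}=0$ and the rounding is exact. Otherwise let $\omega$ be a random path with the distribution $\mu_k(\omega)|U(\omega)|/c$, and consider the random function
\[
\Psi(\omega')=c\,\chi_k(\omega,\omega')\,U(\omega)/|U(\omega)| .
\]
Its expectation is $Z_{k+1}$, and $\norm{\Psi}_{k+1}^2\le c^2n$. The average $\overline\Psi$ of $M$ independent copies therefore satisfies $\mathbb E\norm{\overline\Psi-Z_{k+1}}_{k+1}^2\le c^2n/M$. In particular, at least one realization obeys this bound.

For fixed $\omega$, the tensor $\Psi$ has rank one. Hence $\sqrt{\mu_{k+1}}\,\overline\Psi$ has TT rank at most $nM$. The quasi-optimality of TT rounding now yields
\[
\norm{Y_{k+1}-Z_{k+1}}_{k+1}^2\le\frac{m\,c^2n}{M}\le\frac{9\,m\,n^3\bar r}{M}\le\frac{\xi^2}{\nu^2n},
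\]
which completes the induction. The lemma follows from \eqref{eq:paths}, \eqref{eq:round}, and \eqref{eq:tele} with $k=\nu+1$.
\end{proof}

Random paths serve only to show that a good approximation exists; the algorithm never draws one. Note also that \eqref{eq:tele} holds for any choice of the rounding ranks and that its right-hand side is computable. Smaller ranks can therefore be tried without losing the guarantee.

\begin{proposition}\label{pr:all}
For $0<\delta\le1$, a number $\tPhi$ with $|\tPhi-\Phi|\le\delta\norm{\rho}^2$ can be computed deterministically in a number of operations polynomial in $d$, $r$, $p$, $\Lambda$, $1/h$, and $1/\delta$.
\end{proposition}

\begin{proof}
Take $\sigma=\delta/(3(1+\Gamma)^2)$, $N=\lceil\sigma^{-5/2}\rceil$, and $T=\lceil\sigma^{-2}\rceil$. The matrices $P_k$ and $D_k$ and the TT blocks of $\Pi\rho$ are obtained from elementary integrals. Let $g$ be the coefficient tensor of $P\rho$. It has TT rank at most $\bar r$, and $|g|\le\norm{\rho}$. The term $(\rho,P\rho)$ is an inner product of two TT tensors and is computed exactly. For $1\le m<T$, we approximate
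$(\rho,(PD)^mP\rho)=g^\top(DP)^{m-1}Dg$
by Lemma~\ref{le:sweep} with $\xi=1/T$. Let $\tPhi$ be $\sigma$ times the sum of these $T$ numbers. Lemma~\ref{le:exp} gives $|\tPhi-\Phi|\le(2\sigma(1+\Gamma)^2+\sigma)\norm{\rho}^2\le\delta\norm{\rho}^2$.
\end{proof}

\subsection{Splitting in high dimensions}
\label{se:split}

Since $\lambda\ge\pi^2d$, only short times matter in the formula $A^{-1}=\int_0^\infty e^{-tA}\dt$ when $d$ is large. A single step of Strang splitting is then sufficient. Commutator estimates for this splitting are classical, see e.g.\ \cite{JL00}. We need a version in the norm $\norm{\cdot}_{-1}$ with a constant independent of $d$. For $g\in L^2(\Omega)$ we write $g_t=e^{-tH/2}g$. The spectral theorem gives
\begin{equation}\label{eq:moments}
\int_0^\infty\norm{\rho_t}^2\dt=\norm{\rho}_{-1}^2,\qquad
\int_0^\infty t\,\norm{\rho_t}^2\dt\le\lambda^{-1}\norm{\rho}_{-1}^2 .
\end{equation}

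\begin{lemma}\label{le:split}
Let $W\ge0$ be Lipschitz continuous with $|\nabla W|\le L$ in $\Omega$. Then
\[
\Bigl|\int_0^\infty(e^{-tW}\rho_t,\rho_t)\dt-(\rho,(H+W)^{-1}\rho)\Bigr|\le16\,L\,\lambda^{-3/2}\norm{\rho}_{-1}^2 .
\]
\end{lemma}

\begin{proof}
For a Lipschitz function $\psi$ and for $a,b$ in the domain of $H$,
\begin{equation}\label{eq:comm}
|(\psi a,Hb)-(Ha,\psi b)|=\Bigl|\int_\Omega\nabla\psi\cdot(a\nabla b-b\nabla a)\Bigr|
\le\norm{\nabla\psi}_\infty\bigl(\norm{a}\norm{\nabla b}+\norm{b}\norm{\nabla a}\bigr).
\end{equation}
For $a,b\in L^2(\Omega)$, we integrate the derivative of $s\mapsto(We^{-(t/2-s)H}a,e^{-sH}b)$ over $(0,t/2)$. Using \eqref{eq:comm} and $\norm{\nabla e^{-sH}a}\le\norm{a}/(2\sqrt s)$, we find that the commutator $C_t=e^{-tH/2}W-We^{-tH/2}$ satisfies $\norm{C_t}\le2L\sqrt t$.

Assume $\norm{\rho}_{-1}=1$ and set $v=(H+W)^{-1}\rho$. Then $\norm{\nabla v_t}\le\norm{\nabla v}\le1$ and $\norm{v_t}\le\norm{v}\le\lambda^{-1/2}$. By the spectral theorem,
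\[
\norm{\rho_t}\le t^{-1/2}e^{-\lambda t/4},\qquad\norm{\nabla\rho_t}\le2t^{-1}e^{-\lambda t/4}.
\]
Put $\psi=e^{-tW}$, so that $0\le\psi\le1$ and $|\nabla\psi|\le tL$. Since $\rho_t=Hv_t+Wv_t+C_tv$, differentiation gives
\[
(\psi\rho_t,\rho_t)+\frac{\mathrm d}{\mathrm dt}(\psi\rho_t,v_t)
=\frac12\bigl[(\psi\rho_t,Hv_t)-(H\rho_t,\psi v_t)\bigr]+(\psi\rho_t,C_tv).
\]
The modulus of the right-hand side is at most $Le^{-\lambda t/4}(\sqrt t/2+3\lambda^{-1/2})$. The integral of this bound over $(0,\infty)$ equals $(2\sqrt\pi+12)L\lambda^{-3/2}\le16L\lambda^{-3/2}$. It remains to note that $(\psi\rho_t,v_t)$ tends to $(\rho,v)$ as $t\to0$ and to zero as $t\to\infty$.
\end{proof}

Because $V\le\Lambda\lambda$, we have
\begin{equation}\label{eq:equiv}
\norm{\rho}_{-1}^2\le(1+\Lambda)\Phi .
\end{equation}
Suppose for a moment that $q$, $\Lambda$, and a Lipschitz constant of all $V_k$ are fixed. Then Lemma~\ref{le:split} applies to $W=V$ with $L=\mathcal O(\sqrt d)$, and the integral approximates $\Phi$ with a relative error $\mathcal O(1/d)$. The next subsection removes the smoothness assumption and discretizes the integral.

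\subsection{Tensorized quadrature}
\label{se:quad}

\begin{proposition}\label{pr:high}
Let $0<\alpha\le1/2$, $0<\delta\le1$, and
\[
d\ge d_*:=\bigl(4(q+1)\Lambda(1+\Lambda)/\alpha\bigr)^2 .
\]
Then a number $\tPhi$ satisfying \eqref{eq:tPhi} can be computed deterministically. The number of operations is at most $d\log(2/\delta)$ times a polynomial in $r$, $p$, $\Lambda$, $1/h$, and $1/\alpha$.
\end{proposition}

\begin{proof}
Set
\[
\Lambda'=(q+1)\Lambda,\quad a=\frac{\alpha}{4(1+\Lambda)},\quad\beta=\frac a{\Lambda'},\quad N=\lceil d_*\rceil,\quad\ell=\lceil81/a^2\rceil .
\]
Then $\Lambda'/(\beta d_*)=a$. By \eqref{eq:equiv}, it suffices to achieve an error of at most $4a\norm{\rho}_{-1}^2+\delta\norm{\rho}^2$.

\emph{Smoothing.} Extend $V_k$ by zero in its own variables, of which there are at most $q+1$. Let $W_k(x)$ be its average over the cube of side $\beta$ centred at $x$ in these variables, and let $W=\sum_kW_k$. Then $W_k\ge0$ and $|\partial_lW_k|\le\Lambda/\beta$. Each variable occurs in at most $q+1$ terms, so $|\nabla W|\le\Lambda'\sqrt d/\beta$.

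For $v\in H^1_0(\Omega)$ extended by zero, we move the averaging from $V_k$ to $v^2$ and use $\norm{\partial_l(v^2)}_{L^1}\le2\norm{v}\norm{\partial_lv}$. This gives
\[
|((V-W)v,v)|\le\Lambda'\beta\norm{v}\sum_{l=1}^d\norm{\partial_lv}\le a\sqrt d\,\norm{v}\norm{\nabla v}\le a\norm{\nabla v}^2 .
\]
The form on the left is symmetric, so also $|((V-W)v,v')|\le a\norm{\nabla v}\norm{\nabla v'}$ for all $v,v'\in H^1_0(\Omega)$. Hence
\[
|\Phi-(\rho,(H+W)^{-1}\rho)|=|((W-V)A^{-1}\rho,(H+W)^{-1}\rho)|\le a\norm{\rho}_{-1}^2 .
\]
In Lemma~\ref{le:split} we have $16L\lambda^{-3/2}\le\Lambda'/(\beta d)\le a$. Thus the integral $\mathcal I=\int_0^\infty(e^{-tW}\rho_t,\rho_t)\dt$ satisfies
\begin{equation}\label{eq:PhiI}
|\Phi-\mathcal I|\le2a\norm{\rho}_{-1}^2 .
\end{equation}

\emph{Discretization.} On the uniform grid with $N$ cells in each direction, let $\overline W_k$ be the piecewise constant function that agrees with $W_k$ at the cell centres. The sum $\overline W=\sum_k\overline W_k$ satisfies $|\overline W-W|\le d\Lambda'/(\beta N)\le a\lambda$. Let $t_j=\delta(1+1/\ell)^j$, and let $j_*$ be the first index with $t_{j_*}\ge\ell$. Define
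\[
\tPhi=\sum_{j=0}^{j_*-1}(t_{j+1}-t_j)\bigl(e^{-t_j\overline W}E_j\rho,E_j\rho\bigr),\qquad
E_j=\bigotimes_{k=1}^d\Bigl(I+\frac{t_j}{2\ell}H_k\Bigr)^{-\ell}.
\]
The interval $(0,t_0)$ contributes at most $\delta\norm{\rho}^2$ to $\mathcal I$. The interval $(t_{j_*},\infty)$ contributes at most $e^{-\ell}\norm{\rho}_{-1}^2\le\ell^{-1}\norm{\rho}_{-1}^2$.

Now let $t_j\le t<t_{j+1}$ and $y(t)=\norm{E_j\rho-\rho_t}$. We have $|e^{-t_j\overline W}-e^{-tW}|\le1/\ell+ta\lambda$, and therefore
\begin{equation}\label{eq:quad}
\bigl|(e^{-t_j\overline W}E_j\rho,E_j\rho)-(e^{-tW}\rho_t,\rho_t)\bigr|
\le(1/\ell+ta\lambda)\norm{\rho_t}^2+2y(t)\norm{\rho_t}+y(t)^2 .
\end{equation}
On a product of sines on which $H$ has the eigenvalue $\mu$, the eigenvalue of $E_j$ lies between $e^{-t\mu/2}$ and $(1+t\mu/(2\ell+2))^{-\ell}$. Its squared distance from $e^{-t\mu/2}$ is thus at most the integrand in
\[
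\int_0^\infty\Bigl[\Bigl(1+\frac{t\mu}{2\ell+2}\Bigr)^{-2\ell}-e^{-t\mu}\Bigr]\dt=\frac{3}{(2\ell-1)\mu}\le\frac3{\ell\mu}.
\]
Consequently $\int_{t_0}^{t_{j_*}}y^2\dt\le3\ell^{-1}\norm{\rho}_{-1}^2$. We integrate \eqref{eq:quad}, use \eqref{eq:moments}, and add the two omitted intervals to obtain
\[
|\tPhi-\mathcal I|\le\bigl(a+5/\ell+2\sqrt{3/\ell}\bigr)\norm{\rho}_{-1}^2+\delta\norm{\rho}^2
\le2a\norm{\rho}_{-1}^2+\delta\norm{\rho}^2 .
\]
Together with \eqref{eq:PhiI}, this is the required accuracy.

\emph{Cost.} There are $j_*\le1+2\ell\log(\ell/\delta)$ terms. The operator $E_j$ acts on each TT block of $\rho$ separately, through $\ell$ univariate boundary value problems with constant coefficients. On each piece, the result is a combination of $1$ and $\exp(\pm x_k\sqrt{2\ell/t_j})$ with polynomial coefficients of degree at most $2p+\ell$. It is therefore computed in closed form. So is the integral $M_k(i)$ of the Kronecker square of the $k$-th block of $E_j\rho$ over the $i$-th grid interval. The $j$-th inner product equals
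\[
\sum_{i_1,\dots,i_d=1}^N\Bigl(\prod_{k=1}^de^{-t_j\overline W_k(i_k,\dots,i_{k+q})}\Bigr)M_1(i_1)\cdots M_d(i_d),
\]
where indices beyond $i_d$ are omitted. Summation from left to right, keeping the last $q$ indices open, takes $\mathcal O(dN^{q+1}\bar r^4)$ operations.
\end{proof}

\subsection{Evaluation of the error bounds}
\label{se:eval}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\theta=\varepsilon/(10\gamma)$, take the flux of Lemma~\ref{le:flux}, and set
\[
\alpha=\frac{\theta^2}{6},\qquad\delta=\frac{\theta^4}{54\,d\,\Theta^4}.
\]
Compute $\tPhi$ by Proposition~\ref{pr:high} if $d\ge d_*$, and by Proposition~\ref{pr:all} otherwise. In both cases \eqref{eq:tPhi} holds, so Lemma~\ref{le:guar} gives $\eta^-\le\cE\le\eta^+$.

By Lemma~\ref{le:flux}, the three terms on the right-hand side of \eqref{eq:gap} are at most $2\theta\cE$, $2\theta\cE$, and $\theta\cE$. Hence
\[
\cE\le\eta^+\le\gamma\eta^-+5\gamma\theta\cE=\gamma\eta^-+\tfrac12\varepsilon\cE .
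\]
Since $\varepsilon\le1$, this implies first $\cE\le2\gamma\eta^-$ and then $\eta^+\le(1+\varepsilon)\gamma\eta^-$.

Let $X=rp\Lambda/(h\varepsilon)$. Because $\gamma^2\le1+\Lambda$, the numbers $1/\alpha$ and $d_*$ are bounded by polynomials in $X$, and $1/\delta$ is bounded by a polynomial in $d$ and $X$. If $d\ge d_*$, the cost in Proposition~\ref{pr:high} is therefore of the form \eqref{eq:cost}. If $d<d_*$, then $d$ itself is bounded by a polynomial in $X$, and so is the cost in Proposition~\ref{pr:all}. The cost of $\rho$, $\norm{\rho}$, and $\zeta$ was estimated at the end of Section~\ref{se:flux}.
\end{proof}

\section{Examples}
\label{se:ex}

\subsection{Poisson equation and Raviart--Thomas fluxes}

In \cite{DV21}, the bound \eqref{eq:DV} is used with fluxes from the space $\mathbf{RT}_1$, whose $k$-th component is elementwise at most quadratic in $x_k$ and linear in the other variables. The following example shows that no choice of such a flux and of the shift makes it efficient uniformly in $d$. It is analogous to the loss of robustness of unweighted polynomial fluxes for large $\kappa$ proved in \cite{SV20}.

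\begin{proposition}\label{pr:lower}
Let $\Omega=(0,1)^d$ carry a uniform mesh of any width $h$, let $\kappa=0$, and let $f=(-1)^{i_1+\dots+i_d}$ on the element with indices $i_1,\dots,i_d$. Let $u_h$ be the multilinear Galerkin solution. Then
\[
E(\btau,\kappa_0)\ge\sqrt{d/24}\;\trinorm{u-u_h}
\]
for all $\btau\in\mathbf{RT}_1$ and all $\kappa_0>0$.
\end{proposition}

\begin{proof}
The function $f$ is orthogonal to all interior hat functions, so $u_h=0$. By odd reflection, the restriction of $u$ to an element $K$ is the solution of $-\Delta u=f$ in $H^1_0(K)$. Let $\varrho(x)$ be the distance from $x$ to the boundary of its element. Hardy's inequality for convex domains states that $\norm{v/\varrho}_K\le2\norm{\nabla v}_K$ for all $v\in H^1_0(K)$, see \cite{MMP98}. Thus $\norm{\nabla u}^2=(f,u)\le2\norm{\varrho}\norm{\nabla u}$. Since
\[
\norm{\varrho}^2=\int_0^{h/2}2t\,(1-2t/h)^d\dt=\frac{h^2}{2(d+1)(d+2)},
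\]
we obtain $\cE\le\sqrt2\,h/d$.

The Legendre expansion of a quadratic polynomial $g$ on $(0,h)$ shows that $|g(h)-g(0)|\le\sqrt{12/h}\,\norm{g}$. Hence $|\int_K\partial_k\tau_k|\le\sqrt{12}\,h^{-1}|K|^{1/2}\norm{\tau_k}_K$. Summing over $K$ and $k$, we find
\[
1=(f,f+\ddiv\btau)-(f,\ddiv\btau)\le\norm{f+\ddiv\btau}+\sqrt{12d}\,h^{-1}\norm{\btau}.
\]
In \eqref{eq:DV} we have $\hat\rho=f+\ddiv\btau$ and $\lambda^{-1/2}=(\pi\sqrt d)^{-1}\ge h/\sqrt{12d}$. Therefore
\[
E(\btau,\kappa_0)\ge\norm{\btau}+\lambda^{-1/2}\norm{f+\ddiv\btau}\ge\frac{h}{\sqrt{12d}}\ge\sqrt{\frac d{24}}\;\cE .\qedhere
\]
\end{proof}

This example satisfies (A1) and (A2) with $V=0$ and $p=q=r=\Lambda=\gamma=1$. Theorem~\ref{th:main} thus gives an index of effectivity of at most $1+\varepsilon$ for it.

\subsection{Henon--Heiles potential}

The variable coefficient tested in \cite{DV21} is defined in $(-5,5)^d$ and can be written as
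\[
\kappa^2=1+\frac{x_1^2+x_d^2}{2}+\sum_{k=1}^{d-1}U(x_k,x_{k+1}),\qquad
U(x,y)=x^2\Bigl(\frac12+cy\Bigr)+y^2\Bigl(\frac12-\frac{cy}3\Bigr),
\]
with $c=0.223606$. The function $U$ is nonnegative in $[-5,5]^2$. This is clear if $cy\ge-1/2$. Otherwise $t=-y$ satisfies $ct>1/2$, and
\[
U(x,y)\ge25\bigl(\tfrac12-ct\bigr)+\tfrac23t^2\ge12.5-5.6\,t+\tfrac23t^2>0,
\]
because the discriminant of the last polynomial is negative. Moreover, $U\le63$. After scaling to the unit cube, $V=\kappa^2$ satisfies (A2) with $q=1$, $p=3$, and $\Lambda=10^4$ for every $d$. Theorem~\ref{th:main} therefore applies with $\gamma=1$ to all $u_h$ and $f$ as in (A1).

The right-hand side used in \cite{DV21} contains a Gaussian factor and is not a piecewise polynomial. Such an $f$ has to be replaced by some $\tilde f$ satisfying (A1). The solution then changes by at most $\lambda^{-1/2}\norm{f-\tilde f}$ in the energy norm, and the enclosure remains valid when it is widened by this amount on both sides.

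\section{Conclusions}
\label{se:concl}

For piecewise polynomial low-rank data and reaction coefficients of finite range, the total energy error of a conforming TT approximation can be enclosed with any prescribed index of effectivity. In exact arithmetic, the computation is deterministic, nearly linear in the dimension, and polynomial in the other parameters, including the size of the reaction terms. The earlier bound with $\mathbf{RT}_1$ fluxes can lose a factor of order $\sqrt d$.

Several limitations remain. The exponent in \eqref{eq:cost} is large and we have not tried to reduce it. Round-off errors are not analysed and the method has not been tested numerically, so we do not claim that it is faster than that of \cite{DV21} at moderate $d$. A practical version would choose the ranks in Algorithm~\ref{alg:sweep} adaptively by means of \eqref{eq:tele}. Our bounds are global and do not provide elementwise indicators. Finally, we do not know whether the factor $\gamma$ can be removed at the cost \eqref{eq:cost} for every low-rank coefficient.

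\end{document}
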